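\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{exa}[thm]{Example}

\newcommand{\fc}{\ensuremath{\mathsf{FC}}}
\newcommand{\fcd}{\textup{\textsf{FC-Datalog}}}
\newcommand{\olla}{\ensuremath{\mathsf{OLLA}}}
\newcommand{\dolla}{\ensuremath{\mathsf{DOLLA}}}
\newcommand{\dollap}{\ensuremath{\mathsf{DOLLA{+}}}}
\newcommand{\logspace}{\ensuremath{\mathsf{LOGSPACE}}}
\newcommand{\nlogspace}{\ensuremath{\mathsf{NLOGSPACE}}}
\newcommand{\uu}{\mathfrak{u}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ta}{\mathsf{a}}
\newcommand{\ans}{\mathrm{Ans}}
\newcommand{\Test}{\mathrm{Test}}
\newcommand{\Loop}{\mathrm{Loop}}
\newcommand{\lft}{\mathit{left}}
\newcommand{\rgt}{\mathit{right}}

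\title{A Short Proof that Deterministic Linear and One Letter Lookahead FC-Datalog Capture Logarithmic Space Classes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
\fcd{} is a recursive query language whose variables range over the factors of an input word. Bell, Day, and Freydenberger showed that every fragment between deterministic one letter lookahead \fcd{} and deterministic linear \fcd{} captures \logspace, and that linear \fcd{} captures \nlogspace. Their proof relies on the characterization of these classes by two-way multi-head automata.

We give a short proof of both results that starts from Turing machines and assumes no such characterization. As in the original, programs are Boolean and the alphabet is fixed and finite. The simulation uses a single operation on suffixes of the input: delete the first letter or, if there is none, start again from the whole input. This operation translates directly into deterministic rules, and one loop built from it both moves the input head and maintains the work tape.
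\end{abstract}

\section{Introduction}
Rule-based information extraction treats a text as something to be queried, and some natural queries need recursion. Recursion can make evaluation expensive, so one would like to know exactly what each restricted form of it costs and what it can express. A theorem saying that a query language captures a complexity class answers both questions. Here we revisit the theorems of this kind for \fcd{} and logarithmic space.

\subsection*{FC-Datalog.}
Freydenberger and Peterfreund~\cite{FP} introduced \fc, a logic of word equations over the factors of one input word, and related it to document spanners~\cite{FKRV}. They showed that its recursive counterpart \fcd{} captures $\mathsf{P}$, and that \fc{} with deterministic or general transitive closure captures \logspace{} or \nlogspace, respectively.

\begin{exa}\label{ex:intro}
With $\uu$ standing for the input, the following program defines $(\mathsf{ab})^*$:
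\begin{align*}
\ans() &\leftarrow R(\uu); & R(x) &\leftarrow x\doteq \ta y,\ S(y);\\
R(x) &\leftarrow x\doteq\eps; & S(x) &\leftarrow x\doteq \mathsf{b}y,\ R(y).
\end{align*}
\end{exa}

Bell, Day, and Freydenberger~\cite{BDF} studied restrictions of \fcd. A program is \emph{linear} if each rule makes at most one recursive call, and \emph{deterministic} if the arguments of a call determine both the rule and the next recursive call. In a \emph{one letter lookahead} (\olla) program, an equation can inspect, add, or delete only one letter, or test for emptiness or equality. Deterministic \olla{} programs, such as the one in Example~\ref{ex:intro}, are called \dolla{} programs. The central result of~\cite{BDF} is that the whole range of fragments from \dolla{} to deterministic linear \fcd{} captures \logspace.

To express all of \logspace, they invoke the theorem that two-way multi-head automata simulate logarithmic-space Turing machines~\cite{Har}, and then translate these automata into programs. A head becomes a prefix of the input, which grows, shrinks, and is compared with $\uu$ to find the next letter. The empty input is a separate case, and the rule displayed in \cite[Lemma~3.11]{BDF} needs further variants for heads that scan an endmarker.

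\subsection*{Other Related Models.}
Our ingredients are classical. Storing a tape as two binary numbers that are doubled and halved comes from the theory of counter machines~\cite{Min,FMR}. Together with splitting the tape into tracks, it is also the usual way to prove the theorem on multi-head automata. The closest earlier work to our approach is Jones's characterization of \logspace{} by read-only programs~\cite{Jon} (see also~\cite{JBKS}). From that setting we borrow the use of suffixes as counters, and the device of counting upwards by complementing twice. Automata whose head moves one way around a circular input are known as rotating automata (see e.g.~\cite{Pig}), and our machines are a multi-head version of them. We use these ideas, but none of these results.

\subsection*{Contributions of this Paper.}
We reprove the capture theorems of~\cite{BDF}, namely Theorems~3.7, 3.23, and~4.7 and the first claim of Theorem~5.8 in the extended version. Like the originals, they concern the languages of Boolean programs over a fixed finite alphabet. The results of~\cite{BDF} on combined complexity and on recognizing the fragments are separate, and we do not treat them.

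The simplification is to leave out the two-way heads. We use one operation, which \emph{advances} a suffix of the input $w$:
\[
\ta v\mapsto v, \qquad \eps\mapsto w.
\]
Its two cases are the equations $x\doteq\ta y$ and $x\doteq\eps$, so determinism of the program reduces to the fact that a word has at most one first letter. On lengths, the operation subtracts $1$ modulo $|w|+1$. One loop, run twice, then computes any map $m\mapsto q\lfloor m/p\rfloor+b$ with constant $p,q,b$, again modulo $|w|+1$. Initializing a Turing machine, moving its input head, and updating its work tape are all special cases of this map.

Thus the loop that the work tape needs in any case also provides two-way motion, and the theorem on multi-head automata is no longer needed. The program never extends a factor by a letter, never consults $\uu$ to find a letter, and has no special case for the empty input. For the upper bounds we keep the top-down evaluation of~\cite{BDF}, stated once for both classes.

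\subsection*{Structure of this Paper.}
Section~\ref{sec:prelim} recalls the definitions, and Section~\ref{sec:main} contains the entire proof of the main theorem. In Section~\ref{sec:apply} we read off two further fragments that capture \logspace. Section~\ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:prelim}
Fix a finite nonempty alphabet $\Sigma$, and let $\eps$ be the empty word. Throughout, $w=w_1\cdots w_n\in\Sigma^*$ is the input and $n\geq 0$ is its length. A \emph{factor} of $w$ is a contiguous subword.

A Turing machine has a read-only input tape ${\vdash}w{\dashv}$ with positions $0,\dots,n+1$, and a one-way infinite work tape that is initially blank. Both heads start on the leftmost cell, may move left, move right, or stay, and never leave their tapes. Let $\ell=\lfloor\log_2(n+1)\rfloor$. A language is in \nlogspace{} if it is accepted by a machine that, for some constant $c$, visits at most $c(\ell+1)$ work cells in every computation. It is in \logspace{} if the machine can be chosen deterministic.

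\subsection*{FC-Datalog.}
The following definitions are those of~\cite{BDF}, phrased in terms of rule instances. A \emph{pattern equation} has the form $x\doteq\alpha$, where $x$ is a variable and $\alpha$ is a word of letters and variables other than $x$. A (Boolean) \emph{program} is a finite set of \emph{rules} $R(\vec x)\leftarrow\varphi_1,\dots,\varphi_m$ with $m\geq1$. Each $\varphi_i$ is a pattern equation or a relation atom $R'(\vec y)$, and each variable of the \emph{head} $R(\vec x)$ occurs in the \emph{body} $\varphi_1,\dots,\varphi_m$. There is a distinguished variable $\uu$ and a distinguished nullary relation symbol $\ans$.

On input $w$, a \emph{fact} is an expression $R(\vec v)$, where $\vec v$ is a tuple of factors of $w$. An \emph{instance} is a rule together with an assignment of factors of $w$ to its variables that sends $\uu$ to $w$ and satisfies the rule's pattern equations. An instance turns the head and the relation atoms of the body into facts. The \emph{derivable} facts form the least set that contains the head of an instance whenever it contains all facts of its body. The \emph{language} of a program consists of the inputs on which $\ans()$ is derivable. A \emph{fragment} is a set of programs, and it \emph{captures} a class if the languages of its programs are exactly the languages over $\Sigma$ in that class.

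The \emph{dependency graph} of a program has an edge from the head symbol of each rule to each relation symbol in its body. A relation atom in a body is \emph{recursive} if its symbol is in the same strongly connected component as the head symbol. Otherwise, it is a \emph{side atom}. We accordingly speak of the recursive facts and side facts of an instance.

\begin{defi}
A program is \emph{linear} if no rule has two recursive atoms. The \emph{top variables} of a rule are then $\uu$ and the variables of its head. Its \emph{bottom variables} are those of its recursive atom, if it has one. A linear program is \emph{deterministic} if, on every input,
\begin{itemize}
\item instances with the same head belong to the same rule (\emph{global determinism}), and
\item instances of one rule with the same head agree on the bottom variables (\emph{local determinism}).
\end{itemize}
\end{defi}

\begin{defi}
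A linear program is an \olla{} program if each of its equations has one of the forms
\[
\begin{array}{llll}
\text{neutral:} & x\doteq\eps, & x\doteq x', &\\
\text{left:} & x\doteq \ta y, & y\doteq \ta x, & \uu\doteq z\ta x,\\
\text{right:} & x\doteq y\ta, & y\doteq x\ta, & \uu\doteq x\ta z,
\end{array}
\]
and no top or bottom variable of a rule occurs in both a left and a right equation. Here $\ta\in\Sigma\cup\{\eps\}$, the variables $x,x'$ are top variables, $y$ is a bottom variable, and $z$ is neither and occurs only once in the rule. A \dolla{} program is a deterministic \olla{} program.
\end{defi}

The guardedness condition of \cite[Definition~4.5]{BDF} only constrains equations $x\doteq x'$, and the programs we construct contain none.

\section{Capturing Logarithmic Space}\label{sec:main}

\begin{thm}[Bell, Day, and Freydenberger~\cite{BDF}]\label{thm:main}
\leavevmode
\begin{enumerate}
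\item Every fragment of deterministic linear \fcd{} that contains \dolla{} \fcd{} captures \logspace. In particular, these two fragments do.
\item Linear \fcd{} captures \nlogspace, and so does \olla{} \fcd.
\end{enumerate}
\end{thm}

We prove the two parts together. Lemma~\ref{lem:upper} gives the upper bounds. For the converse, Lemma~\ref{lem:rules} writes the advance operation as rules, Lemma~\ref{lem:loop} builds arithmetic from it, and Lemma~\ref{lem:tm} uses this arithmetic to run a Turing machine.

\subsection{Evaluation}

\begin{lem}\label{lem:upper}
The language of a linear program is in \nlogspace. If the program is deterministic, its language is in \logspace.
\end{lem}
\begin{proof}
Fix the program and represent each factor by two positions in $w$. Facts and instances can then be stored, compared, and enumerated in logarithmic space, as equations can be checked letter by letter. Let $N$ be a polynomial in $n$ that bounds the number of facts. The procedure $\Test(F)$ performs the following round up to $N$ times, and fails if it has not stopped by then.
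\begin{quote}
Choose an instance with head $F$ whose side facts all pass $\Test$, and fail if there is none. If the instance has no recursive fact, succeed. Otherwise, replace $F$ by its recursive fact.
\end{quote}
Replacing $F$ keeps us in the same component of the dependency graph, while a nested call moves to a strictly lower one. Hence the nesting depth is constant and the space is logarithmic.

We show by induction over the components that $\Test(F)$ can succeed if and only if $F$ is derivable. By the induction hypothesis, the side facts that can pass are the derivable ones. So, without the limit $N$, a successful sequence of rounds exists exactly if $F$ is derivable. A shortest such sequence repeats no fact, and so respects the limit. Running $\Test(\ans())$ with guessed choices gives the first claim.

If the program is deterministic, then all instances with head $F$ have the same recursive fact, or all have none. It therefore does not matter which qualifying instance is chosen. We enumerate the instances, test their side facts (deterministically, by induction), and take the first that qualifies.
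\end{proof}

\subsection{Rotating Machines}
A \emph{register} holds a suffix of $w$. To \emph{advance} a register that holds $\ta v$ with $\ta\in\Sigma$, we replace its content by $v$ and \emph{report} $\ta$. To advance a register that holds $\eps$, we replace its content by $w$ and report a special symbol $\#\notin\Sigma$.

\begin{defi}
A \emph{rotating machine} has $k\geq1$ registers, all initially holding $w$, and finitely many states, including a start state $s_0$ and an accepting state $f$. It has a set of \emph{transitions} $(s,i,\sigma,s')$ with $s\neq f$. Such a transition applies in state $s$ if advancing register $i$ would report $\sigma$. It performs this advance and enters $s'$. The machine \emph{accepts} $w$ if it can reach $f$. It is \emph{deterministic} if any two distinct transitions from the same state have the same $i$ and different $\sigma$.
\end{defi}

\begin{lem}\label{lem:rules}
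The language of a rotating machine is the language of an \olla{} program, which is deterministic if the machine is.
\end{lem}
\begin{proof}
Let $\vec x=(x_1,\dots,x_k)$, and let $\vec x[i\mapsto y]$ be $\vec x$ with $x_i$ replaced by $y$. Take a $k$-ary symbol $R_s$ for each state $s$, and the rules
\begin{align*}
\ans() &\leftarrow R_{s_0}(\uu,\dots,\uu),\\
R_s(\vec x) &\leftarrow x_i\doteq\ta y,\ R_{s'}(\vec x[i\mapsto y]) &&\text{for each transition $(s,i,\ta,s')$ with $\ta\in\Sigma$,}\\
R_s(\vec x) &\leftarrow x_i\doteq\eps,\ R_{s'}(\vec x[i\mapsto\uu]) &&\text{for each transition $(s,i,\#,s')$,}\\
R_f(\vec x) &\leftarrow \uu\doteq z_1x_1,\ \dots,\ \uu\doteq z_kx_k.
\end{align*}
Let $\vec v$ be a tuple of suffixes of $w$. The last rule derives $R_f(\vec v)$. For $s\neq f$, the instances with head $R_s(\vec v)$ are exactly the steps of the machine from the configuration $(s,\vec v)$. So $R_s(\vec v)$ is derivable if and only if the machine can reach $f$ from $(s,\vec v)$, and the languages agree.

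The program is linear. It is locally deterministic, because $x_i$ determines $y$. If the machine is deterministic, then distinct rules for $R_s$ require different first letters of the same $x_i$, or one requires a first letter and the other requires $x_i$ to be empty. This gives global determinism.

Every equation is neutral or left, provided that $y$ is a bottom variable. To ensure this, we put all $R_s$ into one component: fix $\ta\in\Sigma$ and add, for all states $s,s'$, the rule
\[
R_s(\vec x)\leftarrow x_1\doteq\eps,\ x_1\doteq\ta y,\ R_{s'}(\vec x[1\mapsto y]).
\]
These rules have no instances, so they affect neither the language nor determinism.
\end{proof}

\subsection{Simulating Turing Machines}
We now view a register $x$ as holding the number $|x|\in\{0,\dots,n\}$. An advance subtracts $1$ modulo $n+1$, and it reports $\#$ exactly if the number was $0$. A \emph{routine} is a part of a rotating machine with an entry state and exit states. Routines are composed by identifying exits with entries, and a bounded amount of information is remembered by copying states.

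\begin{lem}\label{lem:loop}
Let $x$ and $t$ be distinct registers, and let $p\geq1$ and $q,b\geq0$ be integer constants. There is a deterministic routine using only $x$ and $t$ that, started with $|x|=m$ and $|t|=n$, ends with
\[
|x|=\bigl(q\lfloor m/p\rfloor+b\bigr)\bmod(n+1) \qquad\text{and}\qquad |t|=n,
\]
in a state that records $m\bmod p$.
\end{lem}
\begin{proof}
Let $\Loop(x,t,p,q)$ be the following cycle of $p+q$ states.
\begin{quote}
Repeatedly advance $x$ $p$ times and then $t$ $q$ times, stopping as soon as $x$ reports~$\#$.
\end{quote}
The routine runs $\Loop(x,t,p,q)$, advances $t$ another $b$ times, and runs $\Loop(t,x,1,1)$.

The first loop stops at the $(m+1)$-th advance of $x$, which leaves $|x|=n$. By then it has completed $\lfloor m/p\rfloor$ rounds, and the point at which it leaves the cycle gives $m\bmod p$. After the $b$ further advances we have $|t|=n-m'$, where $m'=(q\lfloor m/p\rfloor+b)\bmod(n+1)$. The second loop therefore completes $n-m'$ rounds, and ends with $|t|=n$ and $|x|=m'$.
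\end{proof}

\begin{exa}
Let $n=7$. For $(p,q,b)=(1,2,1)$, the three stages change $(|x|,|t|)$ by $(2,7)\to(7,3)\to(7,2)\to(5,7)$, which appends the bit $1$ to the binary number $10$. For $(p,q,b)=(2,1,0)$, we get $(5,7)\to(7,5)\to(2,7)$ with remainder $1$, which removes that bit and reads it.
\end{exa}

\begin{lem}\label{lem:tm}
Every language in \nlogspace{} is accepted by a rotating machine, and every language in \logspace{} is accepted by a deterministic one.
\end{lem}
\begin{proof}
Let $M$ be a Turing machine that visits at most $c(\ell+1)$ work cells. By grouping $c$ cells into one, we may assume that it stays within the first $\ell+1$ cells. Name its work symbols by vectors in $\{0,1\}^d$ for a constant $d$, with the zero vector as the blank.

The rotating machine keeps in its state the state of $M$, the scanned work symbol, and the direction in which the input head last moved (initially left). Besides the register $t$ for Lemma~\ref{lem:loop}, it has the following registers.
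\begin{itemize}
\item A register $h$ with $|h|\equiv-i\pmod{n+1}$, where $i$ is the position of the input head. So $h$ holds $w_i\cdots w_n$ if $1\leq i\leq n$, and $\eps$ on either endmarker.
\item Registers $\lft_j$ and $\rgt_j$ for $1\leq j\leq d$. The binary digits of $|\lft_j|$ are the $j$-th bits of the cells to the left of the work head, with the nearest cell least significant. The same holds for $|\rgt_j|$ and the cells to the right. These numbers are at most $2^\ell-1\leq n$.
\end{itemize}
To start, the machine sets all registers except $t$ to $0$, using Lemma~\ref{lem:loop} with $p=1$ and $q=b=0$. It then simulates each step of $M$ as follows, where every assignment is an application of Lemma~\ref{lem:loop}.
\begin{enumerate}
\item Advance $h$. This reports the scanned input symbol, where $\#$ stands for $\dashv$ if the input head last moved right, and for $\vdash$ otherwise. In the same transition, choose an applicable step of $M$. Say that it moves the input head by $e\in\{-1,0,1\}$ and writes $(b_1,\dots,b_d)$.
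\item Set $|h|:=(|h|+1-e)\bmod(n+1)$. Now $|h|\equiv-(i+e)$, as required.
\item If the work head moves right, set $|\lft_j|:=2|\lft_j|+b_j$ and $|\rgt_j|:=\lfloor|\rgt_j|/2\rfloor$ for each $j$. The $d$ remainders of these divisions form the new scanned symbol. A move to the left is symmetric. If the head stays, the new scanned symbol is $(b_1,\dots,b_d)$.
\end{enumerate}
The numbers computed in the third step describe the next work tape of $M$. They are thus at most $n$, and reduction modulo $n+1$ does not change them. Hence the representation is maintained. The machine enters $f$ when $M$ reaches an accepting state. Its only choices are those of $M$, so it is deterministic if $M$ is.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemmas~\ref{lem:tm} and~\ref{lem:rules}, every language in \logspace{} has a \dolla{} program, and every language in \nlogspace{} has an \olla{} program. Lemma~\ref{lem:upper} gives the reverse inclusions for all deterministic linear programs and all linear programs, respectively.
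\end{proof}

\section{Applying the Construction: Further Fragments}\label{sec:apply}
The same programs settle the remaining capture result of~\cite{BDF}. The \emph{uniquely defined} variables of a rule form the least set that contains the top variables, and that contains a variable of an equation whenever it contains all other variables of that equation. A \dollap{} program is a globally deterministic linear program in which every variable of every rule is uniquely defined.

\begin{cor}[{\cite[Theorem~5.8]{BDF}}]
\dollap{} \fcd{} captures \logspace.
\end{cor}
\begin{proof}
In the programs of Lemma~\ref{lem:rules}, the variables $y$ and $z_i$ are uniquely defined. So, by Lemma~\ref{lem:tm}, every language in \logspace{} has a \dollap{} program. Conversely, suppose that all variables of an equation but one have known values. The remaining variable occurs on only one side, so the equation determines its length and hence its value. Thus \dollap{} programs are locally deterministic, and Lemma~\ref{lem:upper} applies.
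\end{proof}

We can also move the lower end of the range in Theorem~\ref{thm:main}, as two of the eight forms of equations suffice.

\begin{cor}
The \dolla{} programs whose equations all have the form $x\doteq\eps$ or $x\doteq\ta y$, with $x$ a top variable, $y$ a bottom variable, and $\ta\in\Sigma$, capture \logspace.
\end{cor}
\begin{proof}
In Lemma~\ref{lem:rules}, replace each equation $\uu\doteq z_ix_i$ by a side atom $T(x_i)$. Add the rule $T(x)\leftarrow x\doteq\eps$ and, for each $\ta\in\Sigma$, the rule $T(x)\leftarrow x\doteq\ta y,\ T(y)$. These rules are deterministic and derive $T(v)$ for every factor $v$, so the proof of Theorem~\ref{thm:main} goes through unchanged.
\end{proof}

\section{Conclusions and Future Work}\label{sec:concl}
We have derived the capture theorems of~\cite{BDF} from the definition of logarithmic space, using one operation on suffixes and one loop. A deterministic program reaches all of \logspace{} once it can test and delete the first letter of a variable, and restart an empty variable from the input.

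The construction spends $O(n+1)$ rule applications on each step of the Turing machine, and it places no bound on the number of restarts. It would be interesting to know which languages remain definable when that number is bounded, and how the resulting fragments compare with the strictly decreasing programs of~\cite{BDF}.

\begin{thebibliography}{9}

\bibitem{BDF}
O.~M. Bell, J.~D. Day, and D.~D. Freydenberger.
FC-Datalog as a framework for efficient string querying.
In \emph{Proc.\ ICDT 2025}, LIPIcs 328, 29:1--29:18, 2025.
Numbered references are to the extended version, arXiv:2501.10344.

\bibitem{FKRV}
R.~Fagin, B.~Kimelfeld, F.~Reiss, and S.~Vansummeren.
Document spanners: A formal approach to information extraction.
\emph{Journal of the ACM}, 62(2), Article 12, 2015.

\bibitem{FMR}
P.~C. Fischer, A.~R. Meyer, and A.~L. Rosenberg.
Counter machines and counter languages.
\emph{Mathematical Systems Theory}, 2:265--283, 1968.

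\bibitem{FP}
D.~D. Freydenberger and L.~Peterfreund.
The theory of concatenation over finite models.
In \emph{Proc.\ ICALP 2021}. Full version: arXiv:1912.06110.

\bibitem{Har}
J.~Hartmanis.
On non-determinancy in simple computing devices.
\emph{Acta Informatica}, 1:336--344, 1972.

\bibitem{Jon}
N.~D. Jones.
LOGSPACE and PTIME characterized by programming languages.
\emph{Theoretical Computer Science}, 228:151--174, 1999.

\bibitem{JBKS}
N.~D. Jones, S.~Bhaskar, C.~Kop, and J.~G. Simonsen.
Cons-free programs and complexity classes between LOGSPACE and PTIME.
arXiv:2008.02932, 2020.

\bibitem{Min}
M.~L. Minsky.
\emph{Computation: Finite and Infinite Machines}.
Prentice-Hall, 1967.

\bibitem{Pig}
G.~Pighizzini.
Two-way finite automata: Old and recent results.
arXiv:1208.2755, 2012.

\end{thebibliography}
\end{document}
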